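# Exponential growth of discrete adjoints in accurate runs of adaptive Runge–Kutta and BDF methods on stiff problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive integrators are commonly differentiated with their stepsizes and iteration numbers held fixed. We prove that on stiff problems this can give exponentially wrong derivatives, for open sets of data, while the computed solution is accurate.

For the Dormand–Prince pair, with any controller obeying three standard rules, this happens on every smooth scalar equation $\dot y=LF(t,y)$ with an attracting equilibrium curve of nonzero curvature. The result holds as $L\to\infty$, for tolerances $L^{-p}$ with $1<p<2$, a first step of size $O(1/L)$, and an interval of initial values on one side of the curve.

For BDF methods of fixed order $3$ to $6$, with a linear-filter controller that is stable on quadrature problems, we construct linear problems whose flows are uniformly bounded and whose stiffness grows as the tolerance decreases. After a constant-step start no step is rejected and the solution converges with full order, but the gradient and the weak adjoint diverge.

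For constant-step BDF methods of order $2\le k\le6$ on index-one differential-algebraic equations, with the usual predictor, the exact threshold for the contraction rate of the Newton-type iteration is $1/(2^{k+1}-1)$. Below it the derivatives converge for all iteration numbers. Slightly above it they diverge on a fixed problem, for an interval of initial values.

## 1 Introduction

Let $y$ solve the initial value problem
$$\dot y=f(t,y),\qquad y(0)=y_s,\tag{1.1}$$
and let $J(y(t_f))$ be an output whose derivatives are needed. Its response to perturbations is given by the adjoint equation
$$\dot\lambda=-f_y(t,y)^{\mathsf T}\lambda,\qquad \lambda(t_f)=J'(y(t_f))^{\mathsf T}.\tag{1.2}$$
In particular, $\lambda(0)$ is the gradient with respect to $y_s$.

Bock's internal numerical differentiation (IND) [4] computes such derivatives in two stages. An adaptive integrator first selects stepsizes, orders and iteration numbers. These are then frozen, and automatic differentiation is applied to the resulting scheme. This is standard in optimal control [1] and in software for differentiable simulation [12, 13, 21]. The effects of differentiating the controller as well are studied in [2, 6].

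The classical theory concerns a fixed problem and a stable scheme with stepsizes tending to zero; see [22] for Runge–Kutta methods and [17] for multistep methods. For backward differentiation formulas (BDF), Beigel, Mommer, Wirsching and Bock [3] relate the discrete adjoints to the *weak adjoint* $\Lambda(t)=\int_0^t\lambda$. They analyze constant order and stepsize, and give numerical evidence for a fully adaptive code. They also observe that the discrete adjoint scheme inherits the stability of the nominal scheme.

This leaves open whether the frozen scheme of a successful adaptive run is stable. One might expect error control to ensure this, since an excited instability should reach the error estimator. In the example of Sapienza et al. [18], the derivative is wrong because the solution is constant and the estimator sees nothing. Özkaya, Gauger and Nemili [15] observe numerically, for certain fixed stepsizes, that a bounded but chaotic numerical solution has overflowing derivatives.

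We show that the expectation is false. The adaptive components form a feedback loop, which can keep an exponentially unstable scheme accurate. IND removes this feedback. We prove this in three settings.

* **Explicit pairs (Theorem 1).** For a class of pairs containing that of Dormand and Prince, the computed derivative is at least $c\,\mathrm{tol}\,\exp(c/(L\,\mathrm{tol}))$, while the true one is at most $e^{-cL}$. Here $L$ is the large stiffness parameter of a scalar equation with a curved attracting equilibrium curve, and $C/L^2\le\mathrm{tol}\le1/L$. The initial value lies near the curve on one side. Nothing has to be tuned to the controller, and rejected steps are allowed.
* **BDF with exactly solved equations (Theorem 2).** For each order from $3$ to $6$ and each linear-filter controller that is stable on quadrature problems, there is a family of increasingly stiff problems on which the code settles outside the stability region. The solution converges, while the gradient and the weak adjoint of [3] diverge.
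* **BDF with truncated iterations (Theorem 3).** For constant steps and orders $2$ to $6$, we determine the sharp contraction threshold for differentiating the iteration on index-one problems. Above it, the stopping test alone can supply the stabilizing feedback.

We take the view of stepsize selection as a dynamical system from Hall [11], and its description as a feedback loop from Gustafsson, Lundh and Söderlind [8, 19]. Those works study the stability of the closed loop, whereas derivatives depend on the open loop. Moore and Petzold [14] study stability restrictions caused by inexact iteration matrices, and Spijker [20] studies stopping errors in multistep methods. Derivative convergence for a single iterative solve is treated in [7]. To our knowledge, the three divergence results are new.

Section 2 fixes notation. Sections 3, 4 and 5 treat the three settings in turn, and Section 6 discusses their scope.

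## 2 Integration schemes and their discrete adjoints

### 2.1 Backward differentiation formulas

Let $0=t_0<t_1<\cdots$ and $h_n=t_n-t_{n-1}$. Write $D_ny$ for the derivative at $t_n$ of the polynomial interpolating $y_n,\dots,y_{n-k}$. The BDF method of order $k$ is
$$D_ny=f(t_n,y_n).\tag{2.1}$$
For constant steps, $hD_n=\alpha(\zeta)$, where $\zeta$ is the backward shift and
$$\alpha(\zeta)=\sum_{j=0}^k\alpha_j\zeta^j=\sum_{j=1}^k\frac{(1-\zeta)^j}{j},\qquad \hat\alpha(\zeta)=\frac{\alpha(\zeta)}{1-\zeta}.$$
We use two classical facts for $k\le6$ [9, 10]. The polynomial $\hat\alpha$ has no zero in the closed unit disk. The stability region contains a sector around the negative real axis.

### 2.2 Differentiation of the frozen scheme

All derivatives of computed values are taken with the adaptive components frozen. Forward and reverse mode give the same derivatives, so our proofs use forward mode.

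The discrete adjoints $\lambda_n$ of (2.1) are characterized as follows: adding $b_n$ to $f$ in step $n$ changes $J(y_N)$ by $\sum h_n\lambda_n^{\mathsf T}b_n$ to first order. The approximation of the weak adjoint in [3] is $\Lambda^h(t)=\sum_{t_n\le t}h_n\lambda_n$. Thus $\Lambda^h(t_N)$ is the gradient with respect to a constant added to $f$.

An adaptive run stops at the first grid point $t_N\ge1$, and we compare with the exact quantities for $t_f=t_N$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Stepsize control in explicit Runge–Kutta methods

In this section the controller prevents the stiff error component from decaying or changing sign. The local errors push this component toward zero, so the steps must amplify it on average. The derivative records only the amplification.

### 3.1 Setting and main result

Consider
$$\dot y=LF(t,y),\qquad y(0)=y_s\in\mathbb R,\tag{3.1}$$
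with $F$ smooth on $\mathbb R^2$. Assume that a smooth function $g$ satisfies, on a neighborhood of $[0,1]$,
$$F(t,g(t))=0,\qquad a(t):=-F_y(t,g(t))>0,\qquad \ddot g(t)>0.\tag{3.2}$$
The case $\ddot g<0$ follows by replacing $y$ with $-y$. It includes $\dot y=-L(y-\cos t)$.

Take an explicit pair with matrix $\mathsf A$ and nodes $\mathsf c=\mathsf A\mathbf 1$ in $[0,1]$. The propagated weights $\mathsf b$ have order at least two, and the embedded weights $\hat{\mathsf b}$ have order at least one. The estimate $\mathrm{est}$ is the difference of the two results. Define the polynomials
$$R(z)=1+z\mathsf b^{\mathsf T}(I-z\mathsf A)^{-1}\mathbf 1,\qquad E(z)=z(\mathsf b-\hat{\mathsf b})^{\mathsf T}(I-z\mathsf A)^{-1}\mathbf 1,$$
$$\varphi(z)=z\mathsf b^{\mathsf T}(I-z\mathsf A)^{-1}(2\mathsf A\mathsf c-\mathsf c^2),$$
where $\mathsf c^2$ is taken componentwise. We require
$$R(-x)>0,\qquad E(-x)\ne0,\qquad \varphi(-x)>0\qquad\text{for all }x>0.\tag{3.3}$$

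The Dormand–Prince 5(4) pair [5] satisfies (3.3). Its tableau gives $2\mathsf A\mathsf c-\mathsf c^2=-\mathsf e_2/25$, where $\mathsf e_2$ is the second unit vector. It also gives $\mathsf b^{\mathsf T}\mathsf A^j\mathsf e_2=0,0,0,-\frac1{72},\frac1{120}$ for $j=0,\dots,4$, and zero afterwards. The three polynomials are
$$R(z)=\sum_{j=0}^5\frac{z^j}{j!}+\frac{z^6}{600},\qquad E(z)=-\frac{z^5(97-39z+5z^2)}{120000},\qquad \varphi(z)=\frac{z^4(5-3z)}{9000}.$$
Positivity of $R$ follows from
$$600R(-x)=150(2-x)^2+\tfrac{50}3x^2(3-x)^2+x^4\big((x-\tfrac52)^2+\tfrac{25}{12}\big).$$

A *trial* is an attempted step, whether accepted or not. The controller may be any procedure obeying the following rules, with fixed constants $K,\nu>1$, $\kappa\in(0,1)$ and $l\in\mathbb N$.

* **(R1)** A trial with $|\mathrm{est}|>\mathrm{tol}$ is rejected, and the next trial is not longer.
* **(R2)** The ratio of consecutive trial sizes lies in $[1/K,K]$.
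* **(R3)** If the last $l$ trials all had $|\mathrm{est}|\le\kappa\,\mathrm{tol}$, the next trial is at least $\nu$ times as long as the last.

The textbook controller [9, II.4], with a safety factor, ratio limits and no increase directly after a rejection, obeys these rules with $l=2$.

**Theorem 1.** *Assume (3.2), (3.3) and (R1)–(R3). There are $c,C,\delta_0,L_0>0$ with the following property. Let*
$$L\ge L_0,\qquad C/L^2\le\mathrm{tol}\le1/L,\qquad g(0)-\delta_0\le y_s\le g(0)-C/L.$$
*Then every run that starts with a trial of size at most $K/L$ and reaches $t_N\ge1$ satisfies*
$$|y_N-y(t_N)|\le C\,\mathrm{tol},\qquad 0<\frac{\partial y(t_N)}{\partial y_s}\le e^{-cL},\qquad \frac{\partial y_N}{\partial y_s}\ge c\,\mathrm{tol}\,\exp\Big(\frac{c}{L\,\mathrm{tol}}\Big).$$

For $\mathrm{tol}=L^{-p}$ with $1<p<2$, the computed derivative therefore grows at least like $\exp(cL^{p-1})$. Three lemmas precede the proof.

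### 3.2 Persistence of the stiff error

Put $g_L=g+g_1/L+g_2/L^2$, where $g_1=-\dot g/a$ and $g_2=(\tfrac12F_{yy}(t,g)g_1^2-\dot g_1)/a$. Taylor expansion gives
$$\dot g_L=LF(t,g_L)+O(L^{-2}).\tag{3.4}$$
For a trial of size $h$ from $(t,y)$, set
$$x=a(t)Lh,\qquad u=\frac{g_L(t)-y}{\mathrm{tol}},\qquad \varepsilon=\frac1{L^2\,\mathrm{tol}}.$$
While the scaled sizes $x$ stay bounded, $a(t)$ changes by $O(1/L)$ between trials. For large $L$, the rules then hold for $x$ with $2K$ and $\sqrt\nu$ in place of $K$ and $\nu$. We rename these constants $K$ and $\nu$, and enlarge $K$ so that the first trial has $x\le K$.

**Lemma 1.** *Fix $X$. Consider a trial with $x\le X$ and $0<\mathrm{tol}\,u\le1$. Let $\Psi(y)$ be its result and $u^+$ the new value of $u$. Then $u^+=\varrho u-\varepsilon s$, where*
$$\varrho,\ \Psi'(y)=R(-x)+O\big(x(L^{-1}+\mathrm{tol}\,u)\big),\qquad s=\frac{x^2\varphi(-x)\ddot g(t)}{2a(t)^2}+O(x/L),$$
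$$|\mathrm{est}|/\mathrm{tol}=\big(|E(-x)|+O(L^{-1}+\mathrm{tol}\,u)\big)u+O(\varepsilon).$$
*The implied constants depend on $X$.*

*Proof.* Let $d_i$ be the deviation of stage $i$ from $g_L(t+\mathsf c_ih)$. Induction over the stages gives $d_i=O(\mathrm{tol}\,u+L^{-2})$. At every stage, therefore, $hLF_y=-x+O(x(L^{-1}+\mathrm{tol}\,u))$. The derivatives of $\Psi$ and of $\mathrm{est}$ with respect to $y$ are polynomials in these numbers. They equal $R(-x)$ and $E(-x)$ when all the numbers equal $-x$.

For the special value $y=g_L(t)$, Taylor expansion and (3.4) give
$$d=-x\mathsf Ad+\tfrac12h^2\ddot g(t)(2\mathsf A\mathsf c-\mathsf c^2)+O(x/L^3).$$
Since $\mathsf b$ has order two,
$$\Psi(g_L(t))=g_L(t+h)+\tfrac12h^2\ddot g(t)\varphi(-x)+O(x/L^3),$$
and the estimate at this value is $O(L^{-2})$. The mean value theorem between $g_L(t)$ and $y$ now gives the assertions. ∎

**Lemma 2.** *Let $U,x'>0$ satisfy $U|E(-x)|\le\kappa/2$ for $0\le x\le K^lx'$. Let $\varepsilon$ and $1/L$ be small in terms of $U$ and $X$. Consider consecutive trials with $x\le X$, all starting from states with $0<u\le U$. Then the scaled sizes smaller than $x'$ sum to at most $l'x'$, where $l'=l+\nu/(\nu-1)$.*

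*Proof.* Suppose that trial $j>l$ has size less than $x'$. By (R2), the preceding $l$ trials have size at most $K^lx'$. By Lemma 1, their estimates are at most $\kappa\,\mathrm{tol}$. By (R3), trial $j-1$ is shorter than trial $j$ by a factor of at least $\nu$. Hence the short trials with $j>l$ form an initial segment with geometrically increasing sizes. They contribute at most $x'\nu/(\nu-1)$, and the first $l$ trials contribute at most $lx'$. ∎

Let $u_n$ be the state at $t_n$, and let $x_n$ be the scaled size of the accepted step from $t_n$.

**Lemma 3.** *There are $u_{\min},U,X,\delta>0$ such that the following holds if $1\le u_0\le\delta/\mathrm{tol}$, $\varepsilon\le\delta$ and $L$ is large. Every trial has $x\le X$, and*
$$u_{\min}\le u_n\le\max\Big\{U,\ u_0\exp\Big(-\tfrac12\sum_{j<n}x_j\Big)\Big\}.\tag{3.5}$$

*Proof.* By (3.3), there are $x_1,C_1>0$ with $R(-x)\ge2$ for $x\ge x_1$ and $R(-x)\ge e^{-C_1x}$ on $[0,x_1]$. Choose $\bar u\in(0,1)$ so that Lemma 2 applies to the pair $(\bar u,x_1)$, and put
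$$u_{\min}=\bar u\exp\big(-(C_1+1)(l'+1)x_1\big).$$
Choose $X\ge K$ with $|E(-x)|u_{\min}\ge2$ for $x\ge X/K$. Choose $x_*\in(0,X)$ with $R(-x)\le1-2x/3$ on $[0,x_*]$. Finally put
$$U=\frac{2\big(1+\max_{[0,X]}R(-x)\big)}{\min_{[x_*,X]}|E(-x)|}.$$

Take $\delta$ small, and $L$ so large that $(1+U)/L\le\delta$. For a trial with $x\le X$ and $u_{\min}\le u\le\delta/\mathrm{tol}$, Lemma 1 gives
$$u^+/u=R(-x)+O(\delta x),\qquad |\mathrm{est}|/(\mathrm{tol}\,u)=|E(-x)|+O(\delta).$$
Consequently:

1. $u^+\ge e^{-(C_1+1)x}u$ if $x<x_1$, and $u^+\ge u$ if $x\ge x_1$.
2. $|\mathrm{est}|>\mathrm{tol}$ if $x\ge X/K$.
3. $u^+\le e^{-x/2}u$ if $x\le x_*$, and $u^+\le U$ if $x\ge x_*$ and the trial is accepted.

We proceed by induction over the trials. Property 2, (R1) and (R2) keep the next trial size at most $X$. Property 3 gives the upper bound in (3.5), which keeps $u\le\delta/\mathrm{tol}$.

For the lower bound, suppose that the current trial is accepted with $u^+\le\bar u$. Go back to the last accepted trial that started above $\bar u$. It exists because $u_0\ge1$, and it may be the current one. All later trials start at or below $\bar u$, so Lemma 2 applies to them. The steps shorter than $x_1$ since that state thus have total size at most $(l'+1)x_1$. Property 1 gives $u^+\ge u_{\min}$. ∎

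*Proof of Theorem 1.* Take $\delta_0=\delta/2$, and take $C$ and $L_0$ large. Then Lemma 3 applies. Since $u_0\le L^2$ and $\sum_{j<n}x_j\ge cLt_n$, we have $u_n\le U$ whenever $t_n\ge1/2$.

We may assume $\delta$ so small that $F_y\le-c$ within distance $2\delta$ of $g$. By (3.4), the exact solution stays there and satisfies $|y(t)-g_L(t)|\le\delta e^{-cLt}+O(L^{-3})$. This proves the first two assertions.

The computed derivative is the product of the factors $\Psi'(y_n)$. By (3.5) and $L\,\mathrm{tol}\le1$,
$$\sum_nx_n(L^{-1}+\mathrm{tol}\,u_n)\le C.$$
Also, $R(-x)$ is bounded away from zero. Lemma 1 therefore gives
$$\frac{\partial y_N}{\partial y_s}\ge c\prod_{n<N}\varrho_n=c\,\frac{u_N}{u_0}\prod_{n<N}\Big(1+\frac{\varepsilon s_n}{u_{n+1}}\Big),\tag{3.6}$$
where we used $\varrho_nu_n=u_{n+1}+\varepsilon s_n$. Here $u_N/u_0\ge c\,\mathrm{tol}$.

If $\xi_1\ge0$ and $|\xi_1+\xi_2|\le\frac12$, then $\log(1+\xi_1+\xi_2)\ge\xi_1/2-2|\xi_2|$. Apply this to the main term and the remainder of $\varepsilon s_n/u_{n+1}$. The logarithm of the last product in (3.6) is then at least
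$$c\,\varepsilon\sum_n\frac{x_n^2\varphi(-x_n)}{u_{n+1}}-C\varepsilon .$$
All terms of this sum are positive.

Apply Lemma 2, with $U$ and a suitable constant $x'$, to the trials starting at $t\ge1/2$. The accepted ones have total scaled size at least $cL$, and those shorter than $x'$ contribute $O(1)$. Thus at least $cL$ accepted steps have $x_n\in[x',X]$ and $u_{n+1}\le U$. The sum is therefore at least $cL$. Since $\varepsilon L=1/(L\,\mathrm{tol})$, the theorem follows. ∎

## 4 Stepsize control in BDF methods

We now turn to the scheme (2.1) studied in [3], with the implicit equations solved exactly. We construct an attracting equilibrium of the adaptive code whose stepsize lies outside the stability region.

### 4.1 Setting and main result

With $\pi_n=\prod_{j=1}^k(t_n-t_{n-j})$, the usual divided-difference estimate of the truncation error is
$$\mathrm{est}_n=h_n\pi_n\,y[t_n,\dots,t_{n-k-1}].$$
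The run begins with $m$ uncontrolled steps of constant size, using order $\min(n,k)$ in step $n$. Afterwards the order is $k$, and
$$h_{n+1}=h_n\prod_{j=1}^l\Big(\frac{\mathrm{tol}}{|\mathrm{est}_{n+1-j}|}\Big)^{\beta_j},\tag{4.1}$$
with the Euclidean norm. This includes the elementary, PI and PID controllers [19].

Here $\mathrm{tol}$ is the set point. The code may reject steps and limit ratios, provided it does neither while $|\mathrm{est}_n|/\mathrm{tol}$ and $h_{n+1}/h_n$ lie in a fixed neighborhood of $1$.

Put
$$\beta(\zeta)=\sum_{j=1}^l\beta_j\zeta^j,\qquad P(\zeta)=\sum_{j=1}^k\frac{1+\zeta+\dots+\zeta^{j-1}}j,$$
$$\Theta=1-\zeta+\beta\Big(1+P+\frac{(1-\zeta)^kP}{(k+1)\hat\alpha}\Big).$$
Our assumption on the controller is
$$\Theta(\zeta)\ne0\qquad\text{for }|\zeta|\le1.\tag{4.2}$$
As the proof of Lemma 6 shows, this says that constant steps are linearly asymptotically stable on the quadrature problem $\dot y=t^k$.

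Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For $\operatorname{Re}z<0$ and $|\sigma|=\frac12$, define
$$S(\xi,w)=(\xi+\operatorname{Re}(\sigma w),\,w),\qquad Z=S\operatorname{diag}(0,z)S^{-1}.$$
Then $\|e^{tZ}\|\le2$ for all $t\ge0$. We use the problem of Prothero–Robinson type [16]
$$\dot y=H^{-1}Z(y-g(t))+\dot g(t),\qquad J(\xi,w)=\operatorname{Re}w.\tag{4.3}$$
Its exact adjoint satisfies $|\lambda(t)|\le1$.

**Theorem 2.** *Let $3\le k\le6$ and assume (4.2). There are $z,\sigma$ as above, $v\in\mathbb R^3$, $m\in\mathbb N$ and $h_*,\delta,c,C,H_0>0$ with the following property. Let $0<H<H_0$. Let $g\in C^{k+1}[0,2]$ satisfy $g^{(j)}(0)=0$ for $j\le k$, and suppose that*
$$\sup_t\Big|\frac{g^{(k+1)}(t)}{(k+1)!}-v\Big|\le\delta,\qquad |y_s|\le\delta H^{k+1},\qquad \Big|\frac{\mathrm{tol}}{H^{k+1}}-1\Big|\le\delta.$$
*Start with $m$ steps of size $h_*H$. Then no step is rejected, all steps lie in $[H/2,2H]$, and*
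$$\max_n|y_n-y(t_n)|\le CH^k,\qquad |\nabla_{y_s}J(y_N)|\ge e^{c/H},\qquad |\Lambda^h(t_N)|\ge e^{c/H}.$$
*The conclusions persist if $z$, $\sigma$ and $h_*$ are changed by at most $\delta$.*

We first check that (4.2) holds in the standard cases.

**Lemma 4.** *Condition (4.2) holds for the elementary controller $\beta=\zeta/(k+1)$ if $k=3,4,5$. It holds for $\beta=\beta_1\zeta$ with small $\beta_1>0$ if $3\le k\le6$.*

*Proof.* For the elementary controller, a positive multiple of $\hat\alpha\Theta$ has the following coefficients, in increasing degree.

| $k$ | coefficients | multiplier |
|---|---|---|
| 3 | $528,-457,220,6,-14,11,-6$ | $2,1$ |
| 4 | $7500,-9475,7126,-1755,196,-49,126,-105,36$ | $2,2,1$ |
| 5 | $49320,-79641,80358,-40803,13096,-505,-414,587,-752,474,-120$ | $10,16,10,-1,-7,-5$ |

Multiply by the polynomial whose coefficients are in the last column. The products have constant terms $1056$, $15000$ and $493200$. The absolute values of their other coefficients sum to $672$, $13926$ and $426800$. Hence there is no zero in the closed disk.

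For $\beta_1=0$, the only zero of $\hat\alpha\Theta$ in the closed disk is the simple zero $1$. It moves to $1+(k+1)\beta_1+O(\beta_1^2)$. ∎

### 4.2 Stabilization of a critical mode

**Lemma 5.** *For $3\le k\le6$ there is an open arc of the unit circle on which every point $\zeta_0$, with $z_0=\alpha(\zeta_0)$, has these properties:*

1. *$\operatorname{Re}z_0<0$ and $z_0\notin\mathbb R$.*
2. *$\zeta_0$ is the only zero of $\alpha-z_0$ in the closed disk, and it is simple.*
3. *$\operatorname{Re}\big(z_0/(\zeta_0\alpha'(\zeta_0))\big)\ne0$.*

*Proof.* With $x=\cos\theta$, the function $\operatorname{Re}\alpha(e^{i\theta})$ equals, for $k=3,4,5,6$ respectively,
$$\tfrac13(1-x)^2(1-4x),\qquad -\tfrac23(1-x)^3(1+3x),$$
$$\tfrac2{15}(1-x)^3(24x^2-3x-11),\qquad \tfrac2{15}(1-x)^4(40x^2+16x-11).$$
Each polynomial has only real zeros. Within $[-1,1]$, each is negative on exactly one interval between consecutive zeros. By Rolle's theorem and a count of the zeros of its derivative, it has exactly one critical point there. Thus the harmonic function $\operatorname{Re}\alpha$ attains its negative minimum over the closed disk at exactly two conjugate boundary points $\zeta_*,\bar\zeta_*$.

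The value $\alpha(\zeta_*)$ is not real. Otherwise the unstable points $\alpha(r\zeta_*)$, $r\uparrow1$, would enter the stability sector. Hence $\alpha(\bar\zeta_*)\ne\alpha(\zeta_*)$.

The derivative $\alpha'=((1-\zeta)^k-1)/\zeta$ vanishes on the circle only for $k=6$ and $x=\frac12$, where $\operatorname{Re}\alpha>0$. Minimality shows that $\zeta_*\alpha'(\zeta_*)$ is real. All three properties therefore hold at $\zeta_*$, and they persist nearby. ∎

We also need the starting procedure to excite the critical mode. Apply the method with unit steps to $\dot w=zw$, $w_0=1$. Then
$$\sum_nw_n\zeta^n=\frac{Q_z(\zeta)}{\alpha(\zeta)-z},\tag{4.4}$$
where $Q_z$ is a polynomial of degree less than $k$ with coefficients rational in $z$. Since $Q_0=\hat\alpha$, the rational function $Q_{\alpha(\zeta)}(\zeta)$ equals $1$ at $\zeta=1$. Moreover $\beta\not\equiv0$, by (4.2) at $\zeta=1$. We can thus fix $\zeta_0$ in the arc with
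$$Q_{z_0}(\zeta_0)\,\beta(\zeta_0)\,P(\zeta_0)\ne0.\tag{4.5}$$

Rescale time by $H$ and states by $H^{k+1}$. This reduces the problem to $H=1$ on an interval of length $1/H$. First consider the unperturbed data
$$\mathrm{tol}=1,\qquad g=vt^{k+1},\qquad v=v_0S(1,\varepsilon),\qquad v_0=\frac1{k!\,|S(1,\varepsilon)|},$$
where $\varepsilon>0$ will be chosen. Write $S^{-1}(y_n-g(t_n))=(d_n,e_n)$ and $q_n=(d_n-d_{n-1})/h_n$. The interpolation identity
$$\dot g(t_n)-D_ng=\pi_n\,g[t_n,t_n,t_{n-1},\dots,t_{n-k}]$$
gives
$$D_nd=\pi_nv_0,\qquad D_ne-ze_n=\pi_n\varepsilon v_0,\tag{4.6}$$
$$\mathrm{est}_n=h_n\pi_n\,S\big(v_0+d[t_n,\dots,t_{n-k-1}],\ \varepsilon v_0+e[t_n,\dots,t_{n-k-1}]\big).\tag{4.7}$$
These expressions depend on $d$ only through $q$. Together with (4.1), they define an autonomous recursion $X_{n+1}=\Phi_z(X_n)$ for
$$X_n=(\log h_j,q_j,e_j)_{n-k-l\le j\le n}.$$
It has the fixed point $X^*(z)$ given by $h=1$, $q=k!v_0$ and $e=-k!\varepsilon v_0/z$. The map is smooth near this point.

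**Lemma 6.** *There are $\sigma$ with $|\sigma|=\frac12$ and $\varepsilon>0$ such that the Jacobian of $\Phi_{z_0}$ at $X^*(z_0)$ has spectral radius less than one.*

*Proof.* Let $u,q',e'$ be the first variations of $\log h,q,e$. The variation of $\log\pi_n$ is $Pu$. For constant $q$ and $e$, on every grid we have $D_nd=q$ and $D_ne=0$, and the divided differences in (4.7) vanish. Variations of their coefficients therefore contribute nothing. We obtain
$$\hat\alpha q'=k!v_0Pu,\qquad(\alpha-z_0)e'=k!\varepsilon v_0Pu.$$
The variation of the estimate is $k!v_0S(\eta_1,\varepsilon\eta_2)$, where
$$\eta_1=(1+P)u+\frac{(1-\zeta)^kq'}{(k+1)!\,v_0},\qquad \eta_2=(1+P)u+\frac{(1-\zeta)^{k+1}e'}{(k+1)!\,\varepsilon v_0}.$$
Take the inner product with the equilibrium estimate $k!v$, which is a unit vector. The variation of $\log|\mathrm{est}|$ is then
$$\ell=(1-\operatorname{Re}b)\eta_1+\operatorname{Re}(b\eta_2),\qquad b=\frac{\varepsilon\sigma(1+\varepsilon\operatorname{Re}\sigma)+\varepsilon^2}{(1+\varepsilon\operatorname{Re}\sigma)^2+\varepsilon^2}=\varepsilon\sigma+O(\varepsilon^2).$$
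The controller gives $(1-\zeta)u+\beta\ell=0$.

Complexify, treating $e'$ and its conjugate as separate unknowns. A nonzero eigenvalue $1/\zeta$ gives a nontrivial solution proportional to $\zeta^{-n}$. Then $\zeta$ is a zero of the determinant of these four equations, which is the real polynomial
$$\chi=\hat\alpha(\alpha-z_0)(\alpha-\bar z_0)\left[\Theta+\frac{\beta P(1-\zeta)^{k+1}}{k+1}\Big(\frac{b}{2(\alpha-z_0)}+\frac{\bar b}{2(\alpha-\bar z_0)}-\frac{\operatorname{Re}b}{\alpha}\Big)\right].$$

For $b=0$, Lemma 5 and (4.2) show that its only zeros in the closed disk are the simple zeros $\zeta_0$ and $\bar\zeta_0$. By the implicit function theorem, the first moves to $\zeta_0(1+\varepsilon\sigma\Gamma+O(\varepsilon^2))$, where
$$\Gamma=-\frac{\beta(\zeta_0)P(\zeta_0)(1-\zeta_0)^{k+1}}{2(k+1)\,\zeta_0\,\alpha'(\zeta_0)\,\Theta(\zeta_0)}.$$
By (4.5), $\Gamma\ne0$. Choose $\sigma$ with $\sigma\Gamma>0$. For small $\varepsilon>0$ both zeros leave the closed disk, and by continuity no other zero enters it. ∎

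*Proof of Theorem 2.* Fix $\sigma$ and $\varepsilon$ from Lemma 6.

*The frozen recursion.* The derivative $w_n$ of the complex component with respect to its initial value satisfies $D_nw=zw_n$ and $w_0=1$. Write $W_n=(w_n,\dots,w_{n-k+1})$ and $W_n=M_nW_{n-1}$. Let $M(z)$ be the matrix for unit steps.

For $z$ near $z_0$, let $\zeta(z)$ be the zero of $\alpha-z$ near $\zeta_0$. The matrix $M(z)$ has the simple eigenvalue $\mu(z)=1/\zeta(z)$, with eigenvector $(1,\zeta(z),\dots,\zeta(z)^{k-1})$. Its other eigenvalues lie in a fixed disk of radius less than one.

Choose coordinates $(p,p')$, depending continuously on $z$, in which $M(z)=\operatorname{diag}(\mu(z),M')$ with $\|M'\|$ bounded by a constant less than one. Scale the norm of $p'$ so that the first entry of a vector differs from $p$ by at most $|p'|/2$. Use the norm $\max(|p|,|p'|)$. Then there is $\eta>0$, independent of $z$ near $z_0$, such that every $M$ with $\|M-M(z)\|\le\eta$ preserves the cone $|p'|\le|p|$. On this cone it multiplies $|p|$ by at least
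$$|\mu(z)|-\|M-M(z)\|\ge\tfrac12.\tag{4.8}$$

*The closed loop.* By Lemma 6, there are a norm and a ball $\mathcal B$ around $X^*(z_0)$ on which $\Phi_z$ has Lipschitz constant $\vartheta<1$ for all $z$ near $z_0$. Shrink $\mathcal B$ so that its states have steps in $[\frac12,2]$ and give $\|M_n-M(z)\|\le\eta/2$. Shrink it further so that they avoid rejection and limiting with a margin.

*The start.* Put $z=(1+s)z_0$ and $h_*=(1-s)/(1+s)$ for a small real $s$. By Lemma 5(3), the sign of $s$ can be chosen so that
$$|\mu(z)|>1>|\mu(h_*z)|.$$
With constant steps $h_*$, the recursions (4.6) for $q$ and $e$ are both asymptotically stable. Hence $X_m$ has a limit as $m\to\infty$. This limit and $X^*(z)$ both tend to $X^*(z_0)$ as $s\to0$. By (4.4) and (4.5), the direction of $W_m$ tends to the dominant eigenvector of $M(h_*z)$.

Fix $s$ small and then $m$ large. We may assume that $X_m$ and $X^*(z)$ lie within one eighth of the radius of $\mathcal B$ from its center, and that $W_m$ is interior to the cone.

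*Perturbed data.* By the Hermite–Genocchi formula, all divided differences of $g$ of order $k+1$ lie within $\delta$ of $v$. The perturbations allowed in the theorem thus change $X_m$ and $W_m$ by $O(\delta)$. They change the recursion to $X_{n+1}=\Phi_z(X_n)+O(\delta)$. For small $\delta$, induction shows that $X_n\in\mathcal B$ and
$$|X_n-X^*(z)|\le\vartheta^{n-m}|X_m-X^*(z)|+C\delta.$$
Hence $q_n$ and $e_n$ are bounded, and $|d_n|\le C(n+1)$. Since $1/(2H)\le N\le C/H$, undoing the scaling gives the error bound $CH^k$.

Moreover, $\|M_n-M(z)\|\le\min\{\eta,\,C(\vartheta^{n-m}+\delta)\}$. Take $\delta$ small compared with $|\mu(z)|-1$. Then (4.8) gives $|w_n|\ge|p_n|/2\ge c(1+c)^n$ for $n\ge m$. The gradient of $J(y_N)$ has norm $|w_N|$.

Finally, the scheme is exact on constants. Adding $b\in\mathbb C$ to the second equation of (4.3) therefore changes the final complex component by $Hb(w_N-1)/z$. Thus $|\Lambda^h(t_N)|\ge H|w_N-1|/|z|$. Both lower bounds follow for small $H$. ∎

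## 5 Termination of Newton-type iterations in BDF methods

In this section the stepsize is constant, and the only adaptive component is the number of iterations. The problem is a fixed differential-algebraic equation.

### 5.1 Setting and main result

Consider
$$\dot x=f_1(t,x,v),\qquad 0=f_2(t,x,v),\qquad x(0)=x_s,\tag{5.1}$$
with smooth $f=(f_1,f_2)$. Assume that it has a solution $y=(x,v)$ on $[0,1]$ along which $\partial_vf_2$ is invertible. Put $I_0=\operatorname{diag}(I,0)$, $h=1/N$ and $q=k+1$.

Given $y_0,\dots,y_k$, step $n$ starts from the usual predictor and iterates:
$$y_n^{(0)}=\sum_{j=1}^q(-1)^{j-1}\binom qj y_{n-j},\qquad y_n^{(i+1)}=T_n(y_n^{(i)}),\qquad y_n=y_n^{(m_n)},$$
$$T_n(y)=y-M_n^{-1}\Big[I_0\Big(\alpha_0y+\sum_{j=1}^k\alpha_jy_{n-j}\Big)-hf(t_n,y)\Big],\qquad M_n=\alpha_0I_0-hB_n.\tag{5.2}$$
The approximate Jacobians $B_n$ are bounded uniformly in $n$ and $h$, and their algebraic blocks $B_n^{22}$ are invertible. We say that the iteration has *rate* $\theta$ if, in a fixed operator norm,
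$$\|I-(B_n^{22})^{-1}\partial_vf_2(t_n,y(t_n))\|\le\theta\qquad\text{for all }n.$$
We differentiate (5.2) as executed, with $M_n$ and $m_n$ frozen. This is the iterative form of IND [1]. Put
$$\theta_k=\frac1{2^{k+1}-1},\qquad\gamma=1-\frac2q.$$

**Theorem 3.**

*(a) Let $1\le k\le6$, and suppose that $m_n\ge m\ge1$ and $\theta^m<\theta_k$. Assume that the starting values and their derivatives with respect to $x_s$ have errors $O(h^k)$. Then so do all $y_n$ and $\partial y_n/\partial x_s$, uniformly in the iteration numbers.*

*(b) Let $2\le k\le6$, and consider*
$$\dot x=0,\qquad0=-x\,(v+\gamma t^q/q!).\tag{5.3}$$
*Use exact starting values and $B_n=\operatorname{diag}(0,-1)$, which is the Jacobian along the solution for $x_s=1$. The rate is then $|x_s-1|$. Stop iterating as soon as an increment has modulus at most $h^{k+1}$. There is $\eta_0>0$ such that, for every*
$$x_s\in(1+\theta_k,\ 1+\theta_k+\eta_0),$$
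*each step takes one or two iterations, and for all sufficiently large $N$,*
$$\max_n|y_n-y(t_n)|\le h^{k+1},\qquad\Big|\frac{\partial v_N}{\partial x_s}\Big|\ge e^{cN}$$
*with $c=c(x_s)>0$. The exact derivative is zero.*

Thus the condition in (a) is sharp for $m=1$. Part (a) uses a standard contraction argument. The substance lies in (b), where the solution remains accurate above the threshold.

*Proof of Theorem 3(a).* Fix $\theta'>\theta$ with $(\theta')^m<\theta_k$. Block inversion shows that $M_n^{-1}I_0$ is bounded and that $hM_n^{-1}=\operatorname{diag}(0,-(B_n^{22})^{-1})+O(h)$. Hence
$$T_n'=hM_n^{-1}(f_y-B_n)=\begin{pmatrix}0&0\\ *&I-(B_n^{22})^{-1}\partial_vf_2\end{pmatrix}+O(h).$$
Give the $x$-component a large fixed weight in the norm. For small $h$, we then have $\|T_n'\|\le\theta'$ on a ball of fixed radius around $y(t_n)$.

Let $E_n$ and $\xi_n$ be the maximal errors of $y_j$ and $x_j$ over $j\le n$. The predictor has error at most $E_{n-1}/\theta_k+Ch^{k+1}$. Also, $\|T_n(y(t_n))-y(t_n)\|\le C(\xi_{n-1}+h^{k+1})$. While the iterates remain in the ball,
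$$\|y_n^{(i)}-y(t_n)\|\le(\theta')^i\theta_k^{-1}E_{n-1}+C(\xi_{n-1}+h^{k+1}).$$
Since $(\theta')^{m}/\theta_k<1$, induction gives $E_n\le C(\xi_{n-1}+h^k)$. A bound of the same form holds for all iterates.

The first block row of the last iteration now gives
$$\sum_{j=0}^k\alpha_j\big(x_{n-j}-x(t_{n-j})\big)=O\big(h(\xi_{n-1}+h^k)\big).$$
Zero-stability and the discrete Gronwall inequality yield $\xi_n,E_n=O(h^k)$. For small $h$, this also keeps the iterates in the ball by induction.

The differentiated algorithm is the same algorithm, applied to (5.1) augmented by its variational equation, with iteration matrix $\operatorname{diag}(M_n,M_n)$. The matrix defining its rate is block triangular, with the original matrix in both diagonal blocks. Giving the variational components a small fixed weight makes its norm at most $\theta'$. The result just proved therefore applies to the derivatives. ∎

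### 5.2 Stabilization by the stopping test

For (5.3), $x$ remains equal to $x_s$. Each iteration multiplies the error in $v$ by $\rho=1-x$. Parametrize
$$x=\frac{r^q}{r^q-1},\qquad r=2-\eta.$$
Small $\eta>0$ corresponds to $x$ slightly above $1+\theta_k$. Below, $O(\cdot)$ and $o(1)$ refer to $\eta\to0$ and are uniform in the step index.

Number the computed steps from $0$, and let $-h^qU_n$ be the first increment of step $n$. Then $m_n=1$ if $|U_n|\le1$, and $m_n=2$ if $1<|U_n|\le1/|\rho|$. The error after the step is
$$h^q\rho^{m_n}U_n/x.\tag{5.4}$$
Call $n$ a *double step* if $|U_n|>1$. Put $\kappa_n=U_n$ at double steps and $\kappa_n=0$ otherwise.

As long as $m_n\le2$, we have $\rho^{m_n}U_n=\rho(U_n-x\kappa_n)$. The predictor then gives, for the generating functions,
$$U=\frac{x\gamma}{1-\zeta}+\rho\big(1-(1-\zeta)^q\big)(U-x\kappa).$$
With $s=(1-\zeta)/r$, this becomes
$$U=\frac\gamma{1-\zeta}+\frac\gamma r\,\frac{s^{q-1}}{1-s^q}-\Big(\frac1{1-s^q}-x\Big)\kappa.$$
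For the $q$-th roots of unity $\omega$, put
$$\mu_\omega=-\frac\omega{r-\omega},\qquad c_\omega=\frac r{q(r-\omega)}.$$
Then
$$\frac1{1-s^q}=\sum_\omega\frac{c_\omega}{1-\mu_\omega\zeta},\qquad\frac{s^{q-1}}{1-s^q}=\sum_\omega\frac{\omega c_\omega}{1-\mu_\omega\zeta},\qquad\sum_\omega c_\omega=x.$$
Consequently
$$U_n=\gamma+\sum_\omega a_n^\omega,\qquad a_0^\omega=\frac{\gamma\omega}{q(r-\omega)},\qquad a_{n+1}^\omega=\mu_\omega(a_n^\omega-c_\omega\kappa_n).\tag{5.5}$$
This recursion does not depend on $h$. For any prescribed pattern of one or two iterations it is an identity in $r$, so it may be differentiated with the pattern frozen.

Write $a_n=a_n^1\in\mathbb R$, $b_n=\sum_{\omega\ne1}|a_n^\omega|$ and $\mu=-\mu_1=1/(1-\eta)$. For $3\le q\le7$ and small $\eta$, we have $|\mu_\omega|\le2/3$ when $\omega\ne1$. Summing the Poisson series $3/|2-\omega|^2=\sum_{j\in\mathbb Z}2^{-|j|}\omega^j$ over $\omega$ gives
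$$\tau:=\sum_{\omega\ne1}|2-\omega|^{-2}=\frac q3\,\frac{2^q+1}{2^q-1}-1,\qquad \tau\le1.38,\qquad\frac2q(1+\tau)\le\frac67.\tag{5.6}$$

The mode $a_n$ alternates in sign and grows. The next lemma shows that each double step almost cancels it.

**Lemma 7.** *For small $\eta$, every step has $m_n\le2$ and $|U_n|\le1+O(\eta)$, and $b_n$ is bounded. There is a first double step $n_1\ge c/\eta$. Every double step $n$ satisfies*
$$a_n=2/q+O(\eta),\qquad b_n\le\eta,\qquad a_n-c_1U_n=O(\eta).$$
*If $n'$ is the next double step, then $\mu^{n'-n}\ge c/\eta$.*

*Proof.* A step with $|U_n-\gamma|\le2/q$ is single. We have $0<U_0=\gamma x<1$. For $1\le n\le n_1$, (5.5) gives $b_n\le\gamma \tau/q+o(1)$. Since $\gamma(1.1+\tau)<2$, no double step occurs while $|a_n|\le1.1\gamma/q$. Up to $n_1$ we have $|a_n|=\mu^{n+1}\gamma/q$. Thus $n_1$ is finite and at least $c/\eta$.

Now let $n$ be a double step preceded by at least $c/\eta$ single steps, at the start of which $b$ was bounded. Geometric decay gives $b_{n-2},b_{n-1},b_n\le\eta$. One of $a_{n-1},a_{n-2}$ is nonnegative, and it is at most $2/q+\eta$ because its step is single. Hence
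$$|a_n|\le\mu^2(2/q+\eta)\le2/q+3\eta.$$
This excludes $U_n<-1$. Therefore $U_n>1$, which gives $a_n=2/q+O(\eta)$ and $U_n=1+O(\eta)$. In particular $m_n=2$. Since $c_1=2/q+O(\eta)$, we also obtain $a_n-c_1U_n=O(\eta)$.

For $j\ge1$, up to and including the next double step,
$$|a_{n+j}|\le C\eta\mu^j,\qquad a_{n+j}^\omega=-\mu_\omega^j(c_\omega+O(\eta))\quad(\omega\ne1).$$
The coefficient of $\zeta$ in $1/(1-s^q)$ is $\sum_\omega\mu_\omega c_\omega=-qr^q/(r^q-1)^2$. Thus
$$U_{n+1}-\gamma=\frac{q2^q}{(2^q-1)^2}-\frac2q+O(\eta).$$
This has modulus less than $2/q$, so step $n+1$ is single. For $j\ge2$, (5.6) gives
$$b_{n+j}\le\tfrac23\tau\cdot\tfrac2q+o(1)\le0.93\cdot\tfrac2q.$$
The next double step therefore requires $|a_{n'}|\ge0.07\cdot2/q$. This forces $\mu^{n'-n}\ge c/\eta$, and in particular $n'-n>1/\eta$. The argument repeats at $n'$ with the same constants. ∎

A double step removes almost all of $a_n$, but only the fraction $2/q$ of its derivative. Let a dot denote $d/dr$ with the pattern frozen.

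**Lemma 8.** *For small $\eta$ and all $n>n_1$, we have $|\dot U_n|\ge\mu^{(n-n_1)/2}$.*

*Proof.* Up to $n_1$, (5.5) gives $\dot a_n^\omega=-(n+1)a_n^\omega/(r-\omega)$. Hence $n=n_1$ satisfies
$$|\dot a_n|\ge c_0/\eta,\qquad\sum_{\omega\ne1}|\dot a_n^\omega|\le\eta|\dot a_n|,\tag{5.7}$$
with $c_0>0$ independent of $\eta$.

Assume (5.7) at a double step $n$, and put $A^\omega=a_n^\omega-c_\omega U_n$. Then $\dot U_n=(1+O(\eta))\dot a_n$, and so
$$\dot A^1=(1-c_1+O(\eta))\dot a_n,\qquad\dot A^\omega=(-c_\omega+O(\eta))\dot a_n\quad(\omega\ne1).$$
For $j\ge1$, up to and including the next double step if there is one,
$$\dot a_{n+j}^\omega=\mu_\omega^j\Big(\dot A^\omega-\frac{jA^\omega}{r-\omega}\Big).$$

By Lemma 7, $|A^1|\le C\eta$ and $\mu^j|A^1|=|a_{n+j}|\le C$. Since $\log\mu\ge\eta$,
$$j|A^1|\le\eta^{-1}|A^1|\log(C/|A^1|)=O(\log(1/\eta))=o(1)|\dot a_n|.$$
This conclusion is trivial if $A^1=0$. For $\omega\ne1$, the terms $j|\mu_\omega|^j|A^\omega|$ are bounded, so they are also $o(1)|\dot a_n|$. It follows that
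$$|\dot a_{n+j}|\ge\big(1-\tfrac2q-o(1)\big)\mu^j|\dot a_n|,$$
$$\sum_{\omega\ne1}|\dot a_{n+j}^\omega|\le\min\big\{\tfrac2q\tau+o(1),\ Cj(\tfrac23)^j\big\}\,|\dot a_n|.$$
By (5.6), these inequalities give $|\dot U_{n+j}|\ge\mu^j|\dot a_n|/8$.

At the next double step we have $\mu^j\ge c/\eta\ge16$. Hence $|\dot a_{n+j}|\ge\mu^j|\dot a_n|/4\ge\mu^{j/2}|\dot a_n|$. Since $j>1/\eta$, (5.7) holds again. Induction over the double steps, together with $|\dot a_{n_1}|\ge8$, proves the lemma. ∎

*Proof of Theorem 3(b).* Lemma 7 and (5.4) give the iteration count and the error bound. The exact $v$ does not depend on $x_s$, and $dr/dx\ne0$. Differentiating (5.4) therefore gives
$$|\partial v_N/\partial x_s|\ge c\,h^q\big(|\dot U_{N-q}|-C\big).$$
Lemma 8 completes the proof. ∎

For fixed $N$, the output $v_N$ is a piecewise polynomial function of $x_s$ with finitely many pieces on the interval in (b). Away from the breakpoints, the frozen derivative is the true derivative of the whole program. In this example, differentiating the adaptive decisions as well would change nothing.

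## 6 Summary and outlook

The accuracy of an adaptive run does not imply the stability of the scheme that IND differentiates. For the Dormand–Prince pair, the failure occurs on a general class of scalar stiff equations, over a wide range of tolerances, and for every controller obeying (R1)–(R3). For BDF methods it can be caused by stepsize control at orders $3$ to $6$, and by the stopping test at orders $2$ to $6$.

Theorem 3(a) gives a safeguard against the last mechanism, in its constant-step, index-one setting. A minimum number of iterations, independent of the stepsize and the tolerance, is enough. For example, three iterations at rate $1/4$ suffice for $k\le5$.

Theorems 1 and 2 concern families whose stiffness grows as the tolerance decreases. They are consistent with the classical convergence results for a fixed ordinary differential equation. The neighborhood in Theorem 2 may be small. That theorem also does not cover order changes, or controllers that hold the stepsize constant within a dead zone. It remains open which inexpensive modifications of a variable-order BDF code make its frozen scheme stable uniformly in the stiffness.
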